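\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\uh}{\underline{h}}
\newcommand{\oh}{\overline{h}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Deterministic Identification over Block Fading Channels without CSI: Constellation Size and Number of Correlators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the complex block fading channel without channel side information (CSI), deterministic identification codes of length $n$ are known to reach $\log M\ge(\frac12-o(1))n\log n$ with continuous inputs and $\log M=2n-o(n)$ with QPSK. We sharpen both statements and interpolate between them. The gain is assumed nonzero almost surely, and the two error rates, averaged over the fading, are fixed with sum below one. Each receiver uses the received energy and $k$ fixed correlators, so $k=n$ is no restriction. With $\alpha=1-2^{-k}$, we prove that the optimal $\log M$ for continuous inputs is $\alpha n\log n+O(n)$, uniformly in $k$. For square $q$-QAM with $q\le n^{\alpha}$, it falls short of $n\log q$ by $\sqrt{nq^{1/\alpha}}$, up to a logarithmic factor. The converses hold even if the final decision may use CSI.
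\end{abstract}

\begin{IEEEkeywords}
deterministic identification, fading channels, correlation receivers, QAM
\end{IEEEkeywords}

\section{Introduction}

A receiver in Shannon's model \cite{sh} has to recover the message. In the identification model of Ahlswede and Dueck \cite{ad}, each receiver is attached to one message and only decides whether that message was sent. Decoding regions may then overlap, and far more messages can be supported. Part of this gain survives when the encoder is deterministic \cite{s1}. For Gaussian channels with continuous inputs, the logarithm of the code size is then of order $n\log n$ \cite{s2}.

Li, Wang, Zhang, Wang, Tong, Yan and Ma \cite{li} studied deterministic identification over complex block fading channels without CSI, which they called \emph{blind} identification. Their main theorem says that the largest code size $M^*$ satisfies $\log M^*=2n-o(n)$ for QPSK and $\log M^*\ge(\frac12-o(1))n\log n$ for continuous inputs. To keep the complexity low, their receiver computes only the received energy and one correlation.

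Later work raised the rate for channels with a known gain. Boche \emph{et al.} \cite{gal} introduced layered codes, which are decoded by projecting the output onto a few directions. Colomer \emph{et al.} \cite{col} achieved a fraction $1-2^{-L}$ of the sphere-packing bound with $L$ layers, and thereby found the capacity of the Gaussian channel. These works do not show whether the extra projections are necessary. Nor do they describe the passage from a finite constellation to continuous inputs.

We address both questions on the blind channel of \cite{li}, for fixed error rates and a gain that is nonzero almost surely. Let each receiver use the received energy and $k$ correlators chosen in advance, and put $\alpha_k=1-2^{-k}$. For continuous inputs we prove
\[
\log M_k^*=\alpha_k\,n\log n+O(n).
\]
For square $q$-QAM with $q\le n^{\alpha_k}$, and $\Lambda=\sqrt{nq^{1/\alpha_k}}$, we prove
\[
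C^{-1}\Lambda\le n\log q-\log M_{k,q}^*\le C\Lambda\log(2n/\Lambda).
\]
The constants do not depend on $k$ or $q$. Thus the coefficient $\frac12$ of \cite{li} is optimal for the receivers used there, a second correlator gives exactly $\frac34$, and unrestricted blind receivers give exactly $1$. Moreover, QAM with about $n$ points and about $\log\log n$ correlators comes within $O(n)$ bits of the best code with perfect CSI.

The layering idea and the achievable fraction $1-2^{-k}$ for a known gain are due to \cite{gal,col}. We contribute a blind construction that thins any given equal-power codebook at a small cost, the converse for every $k$, and the two-sided estimate for QAM.

Section II reviews earlier work. Section III contains the asymptotic theorem and a finite-length bound. Section IV concludes.

\section{Background}

\subsection{Deterministic Identification with Finite Inputs}
For an unconstrained discrete memoryless channel, the deterministic identification capacity is the logarithm of the number of distinct rows \cite{s1}. The QPSK result of \cite{li} is the blind analogue. Liu \emph{et al.} \cite{liu} bound the gap to capacity for the binary symmetric channel. In these results the alphabet is fixed, whereas ours may grow with $n$.

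\subsection{Identification over Gaussian and Fading Channels}
Rates on the scale $n\log n$ are usually quoted per real symbol, and must be doubled for comparison with ours. For slow fading with CSI, Vorobyev \emph{et al.} \cite{vor} place the capacity between $\frac14$ and $\frac12$. For the Gaussian channel, rate $\frac38$ was achieved in \cite{gal} and the optimal rate $\frac12$ in \cite{col}. The value $\frac12$ was then obtained for Bernoulli and related channels \cite{ber} and for more general additive Gaussian noise \cite{hb}.

\subsection{Points and Flats}
A receiver with $k$ correlators defines a flat of codimension $k$ through its codeword, and the other codewords must keep away from that flat. In the plane, bounding such configurations is the minimal distance problem, whose exponent was found in \cite{cpz,poh}. We need a bound whose loss is only a constant factor per dimension, in a regime where the dimension exceeds the squared radius. From \cite{cpz} we borrow the idea of passing to the part of a configuration that maximizes a weighted count. One step of our proof is modeled on stochastic localization \cite{eld}.

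\section{Blind Identification with $k$ Correlators}

\subsection{Notations and Definitions}
We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For unit vectors in $\C^n$ put
\[
D(x,x')=1-|x^Hx'|^2 .
\]
If $z$ is uniform on the unit sphere, then $\Pr(D(x,z)\le t)=t^{n-1}$ for $0\le t\le1$. By comparing volumes, a ball of radius $R$ in $\C^n$ contains at most $(1+2R/r)^{2n}$ points at mutual distance at least $r$, and is covered by that many balls of radius $r$.

The channel is
\[
y=hc+N,\qquad N\sim\CN(0,I_n),\qquad \|c\|^2\le nP,
\]
where $h\in\C$ is random and independent of $N$. An $(n,M,P,\lambda_1,\lambda_2)$ code consists of codewords $c_i$ and regions $\mathcal D_i$, $1\le i\le M$, that do not depend on $h$ and satisfy
\[
\Pr(y\notin\mathcal D_i\mid c_i)\le\lambda_1,\quad
\Pr(y\in\mathcal D_i\mid c_l)\le\lambda_2\quad(l\ne i).
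\]
As in \cite{li}, these probabilities are averaged over $h$.

The code \emph{uses $k$ correlators} if, for each $i$, there is a matrix $A_i\in\C^{n\times k}$ such that membership in $\mathcal D_i$ is a measurable function of $(A_i^Hy,\|y\|^2)$. Let $M_k^*$ be the largest size of such a code. Every code uses $n$ correlators, so $M_n^*$ is the unrestricted optimum.

For $q\in\{4,16,64,\dots\}$, a \emph{$q$-QAM} symbol has real and imaginary parts in
\[
\tfrac s2\{\pm1,\pm3,\dots,\pm(\sqrt q-1)\},\qquad s^2=6P/(q-1).
\]
The symbols have mean energy $P$ and peak energy at most $3P$. The case $q=4$ is QPSK. Let $M_{k,q}^*$ be the optimum with codewords restricted to these symbols.

For a codeword $\sqrt Q\,x$ with $\|x\|=1$, the metric of \cite{li} is $mse=\|y\|^2-|x^Hy|^2$. If $\sqrt Q\,x'$ is sent, with $\|x'\|=1$, then given $h$ \cite[Lemma 1]{li},
\begin{equation}\label{mse}
2\,mse\sim\chi^2(2n-2,2\nu),\qquad \nu=|h|^2QD(x,x').
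\end{equation}
So $mse$ has mean $n-1+\nu$ and variance $n-1+2\nu$.

Finally, a finite set $X\subset\C^n$ is \emph{$(k,\delta)$-separated} if there are matrices $A_x\in\C^{n\times k}$ with $\|A_x\|\le1$ such that
\[
\|A_x^H(x-x')\|\ge\delta\quad\text{for all distinct }x,x'\in X .
\]
For $k=0$ and $\delta>0$, this means $|X|\le1$.

\subsection{Asymptotic Analysis}
The $mse$ metric separates codewords when $D$ is a large multiple of $n^{-1/2}$. The first lemma lets one more correlator handle a range of smaller distances. Its proof is a variant of the padded random partitions used in metric geometry \cite{mn}.

\begin{Le}\label{thin}
Let $X$ be a finite set of unit vectors in $\C^n$, $n\ge2$. Let $0<d\le d'\le\frac18$ and $0<\rho\le\frac14$. There are a subset $X'\subseteq X$ with
\[
|X'|\ge (d/e)\,e^{-4nd'/\rho}\,|X|
\]
and unit vectors $f_x\perp x$, $x\in X'$, such that $|f_x^Hx'|\ge d/(4\sqrt\rho)$ whenever $x,x'\in X'$ and $d\le D(x,x')\le d'$.
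\end{Le}

\begin{proof}
Place centers on the unit sphere by a uniform Poisson process of total intensity $(\rho+4d')^{-(n-1)}$. Keep $x$ if exactly one center $z$ has $D(x,z)\le\rho+4d'$, and this center satisfies $(1-d)\rho\le D(x,z)\le\rho$. This has probability
\[
e^{-1}\frac{\rho^{n-1}\left(1-(1-d)^{n-1}\right)}{(\rho+4d')^{n-1}}\ge\frac de\,e^{-4nd'/\rho},
\]
so some realization keeps enough points. For a kept $x$ with center $z$, define $f_x$ by $z=(x^Hz)x+\sqrt{D(x,z)}\,f_x$. Then
\begin{equation}\label{tri}
\sqrt\rho\,|f_x^Hx'|\ge\bigl|\,|z^Hx'|-|z^Hx|\,|x^Hx'|\,\bigr| .
\end{equation}

Suppose $x'$ has the same center. Then $|z^Hx|$ and $|z^Hx'|$ are at least $\sqrt3/2$, and their squares differ by at most $d/4$. Also $|x^Hx'|\le1-d/2$. So the right side of (\ref{tri}) is at least $\sqrt3d/4-d/(4\sqrt3)\ge d/4$.

Suppose $x'$ has another center. Then $D(x',z)>\rho+4d'$, so $|z^Hx|-|z^Hx'|\ge2d'$. Since $|x^Hx'|\ge1-d'$, the right side of (\ref{tri}) is at least $d'\ge d$.
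\end{proof}

\begin{re}
Since $f_x\perp x$, the target receiver sees pure noise in $f_x^Hy$, whatever the value of $h$. This is why no CSI is needed.
\end{re}

The next two lemmas serve the converse. For $\gamma=1-\lambda_1-\lambda_2>0$, fix $\oh>0$ with $\Pr(|h|^2>\oh)\le\gamma/2$.

\begin{Le}\label{red}
There is $\delta>0$, depending only on $P$, $\gamma$ and $\oh$, with the following property for large $n$. Every $(n,M,P,\lambda_1,\lambda_2)$ code is $(n,\delta)$-separated. If it uses $k\le n/2$ correlators, it has a $(k,\delta)$-separated subset of size at least $M/(nP+1)$. This remains true if the decisions, but not the matrices $A_i$, may depend on $h$.
\end{Le}

\begin{proof}
For the second claim, keep at least $M/(nP+1)$ codewords whose energies differ by at most 1. We may give each $A_i$ orthonormal columns. Take two kept codewords $c,c'$, let $A$ be the matrix of $c$, and put $t=\|A^H(c-c')\|$.

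Given $h$, the statistics $A^Hy$ and $\|y\|^2-\|A^Hy\|^2$ are independent. The laws of the first under $c$ and $c'$ are within total variation distance $|h|t$. Under $c$, the second has the law $\mathrm{Gamma}(n-k+J)$, where $J$ is Poisson with mean $|h|^2(\|c\|^2-\|A^Hc\|^2)$. Under $c'$, this mean changes by at most $|h|^2(1+2t\sqrt{nP})$.

The distance between $\mathrm{Gamma}(a)$ and $\mathrm{Gamma}(a+1)$ is $\frac12\E|V/a-1|\le1/(2\sqrt a)$, where $V\sim\mathrm{Gamma}(a)$. Couple the two Poisson variables monotonically. The receiver of $c$ has advantage at least $\gamma$ on average over $h$, so
\[
\gamma/2\le\oh^{1/2}t+\oh\bigl(n^{-1/2}+t\sqrt{2P}\bigr).
\]
This bounds $t$ from below for large $n$. For the first claim, take $A=I_n$, so that the second statistic vanishes.
\end{proof}

\begin{Le}\label{geo}
There are absolute constants $C_0,n_0$ such that, for $n\ge n_0$, $k\ge1$ and $1\le R^2\le n$, every $(k,1)$-separated subset $X$ of a ball of radius $R$ in $\C^n$ satisfies
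\[
\log|X|\le\alpha_k\,n\log R^2+C_0n .
\]
\end{Le}

\begin{proof}
Points of $X$ are at mutual distance at least 1, so $|X|\le(3R)^{2n}$. This settles the case $2^k\ge\log n$. Assume $2^k<\log n$, and let $n$ be large.

Let $\eps_0\in(0,\frac12]$ be an absolute constant, to be fixed in Step 4, and put $R_1^2=10^{-5}\eps_0^2n/k^2$. We may assume $R\le R_1$. Otherwise cover the ball by $(3R/R_1)^{2n}$ balls of radius $R_1$, which adds only $n\log9+2^{-k}n\log(R^2/R_1^2)=O(n)$ to the claimed bound. Center the ball at $0$.

A \emph{state} consists of
\begin{itemize}
\item an integer $0\le j\le k$ and a nonempty $Y\subseteq X$, with matrices $A_x$ that make $Y$ $(j,1-2^{-j-1})$-separated;
\item centers $m\in\C^n$ and $B\in\C^{n\times j}$;
\item a number $p\in[R^{-2},1]$ and a matrix $T\in\C^{j\times j}$ whose singular values lie in $[2^{-j},2^{j+10}/\sqrt p]$.
\end{itemize}
For a state, put $\tau=(pR^2)^{-1/10}\in[n^{-1/10},1]$ and $\eps=\eps_0\tau$. Define
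\begin{align*}
u_x&=\sqrt p\,(x-m),\quad U_x=(A_x-B)T,\quad g_x=U_x^Hu_x,\\
\phi_x&=\|u_x\|^2+\|U_x\|_F^2+2(1-\eps)\|g_x\|,\\
\Psi&=\alpha_j\ln p+2^{-j}\ln\det(T^HT)-\tau-200\sum_{i=1}^ji^22^{-i},\\
Z&=e^{n\Psi}\sum_{x\in Y}e^{-n\phi_x}.
\end{align*}
Note that $\phi_x\le2(\|u_x\|^2+\|U_x\|_F^2)$. Since $\alpha_j\ge j2^{-j}$ and $p\le1$, we also have $\Psi\le2^{1-j}j(j+10)\ln2\le9$.

The state with $j=k$, $Y=X$, $m=0$, $B=0$, $p=R^{-2}$ and $T=2^{-k}I$ has $\phi_x\le3$ and $\Psi\ge-\alpha_k\ln R^2-O(1)$. It therefore suffices to prove $\sup Z\le e^{O(n)}$.

The supremum is finite. Fix a state with $Z\ge\frac12\sup Z$. If $j=0$, then $|Y|=1$ and we are done, so let $j\ge1$. By the singular value decomposition, after multiplying $A_x$ and $B$ by a common unitary matrix, we may take $T=\mathrm{diag}(t_1,\dots,t_j)$ with $0<t_1\le\dots\le t_j$.

Let $\mu$ be the probability law on $Y$ proportional to $e^{-n\phi_x}$. Any other state, marked by primes, with $Y'\subseteq Y$ satisfies
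\begin{equation}\label{opt}
\sum_{x\in Y'}\mu(x)\,e^{n(\Psi'-\Psi+\phi_x-\phi'_x)}\le2 .
\end{equation}
We apply this to four changes of state.

\emph{Step 1: concentration in every direction.}
Fix a unit vector $a\in\C^n$, and put $\zeta_x=(a^Hu_x,U_x^Ha)\in\C^{1+j}$. For $w=(w_0,w_1)\in\C^{1+j}$, move $m$ and $B$ so that $u_x'=u_x-w_0a$ and $U'_x=U_x-aw_1^H$. The direction $a$ contributes to $g_x$ the product of the two components of $\zeta_x$. Hence $2\|g'_x\|\le2\|g_x\|+\|\zeta_x\|^2+\|\zeta_x-w\|^2$, and
\[
\phi'_x\le\phi_x-\eps\|\zeta_x\|^2+2\|\zeta_x-w\|^2 .
\]
Average (\ref{opt}) over $w\sim\CN(0,\sigma^2I)$ with $1+2n\sigma^2=4/\eps$. The Gaussian integral gives $\E_\mu e^{n\eps\|\zeta_x\|^2/2}\le2(4/\eps)^{j+1}$. By Jensen's inequality,
\begin{equation}\label{conc}
\E_\mu\|\zeta_x\|^2\le\frac{6k\ln(4/\eps)}{n\eps}\le\frac{9k}{n\eps^2}\le4^{-k}.
\end{equation}
As $a$ is arbitrary, $\|\E_\mu u_x\|$ and $\|\E_\mu U_x\|$ are at most $2^{-k}$. Thus $\|\E_\mu x-m\|\le R$ and $\|\E_\mu A_x-B\|\le1$. For all $x\in Y$ it follows that
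\begin{equation}\label{cen}
\|x-m\|\le3R,\quad\|B\|\le2,\quad\|A_x-B\|\le3 .
\end{equation}
Now fix $F\in\C^{n\times j}$ with $\|F\|\le2$. Since $p\eps^2\ge\eps_0^2/R^2$, (\ref{conc}) gives
\[
\E_\mu\|F^H(x-m)\|^2\le\frac{36k^2R^2}{n\eps_0^2}\le36\cdot10^{-5}.
\]
Therefore
\begin{equation}\label{lin}
\mu\{x:\|F^H(x-m)\|>1/8\}\le0.1 .
\end{equation}

\emph{Step 2: $\phi_x$ is bounded for most $x$.}
Take $p'=\max\{p/4,R^{-2}\}$ and $t_i'=\max\{t_i/2,2^{-j}\}$. Then $\Psi'\ge\Psi-3$, and (\ref{cen}) gives $\phi'_x\le\phi_x/2+23$. By (\ref{opt}), $\E_\mu e^{n(\phi_x/2-26)}\le2$. So $Y_0=\{x:\phi_x\le64\}$ has $\mu(Y_0)\ge0.9$. On $Y_0$ we have $\|u_x\|\le8$ and $\|U_x\|_F\le8$.

\emph{Step 3: $t_j\le2^{j+9}/\sqrt p$.}
Suppose not. We show that the last column can then be dropped. Let $a_x$ and $b$ be the last columns of $A_x$ and $B$. For $x,x'\in Y_0$,
\[
|(a_x-b)^H(x-x')|\le\frac8{t_j}\cdot\frac{16}{\sqrt p}\le2^{-j-2}.
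\]
Since $|b^Hx|\le2R$, there is $Y'\subseteq Y_0$ with $\mu(Y')\ge n^{-2}$ on which the values $b^Hx$ differ by at most $2^{-j-2}$. The first $j-1$ columns make $Y'$ $(j-1,1-2^{-j})$-separated.

Keep $m$, $p$ and the first $j-1$ columns of $B$. For $i<j$, let $t_i'$ be the point of $[2^{1-j},2^{j+9}/\sqrt p]$ nearest to $t_i$. Then $(t_i')^2\ge2^{-j}t_i$, so
\begin{align*}
2^j(\Psi'-\Psi)&=200j^2-\ln(pt_j^2)+2\sum_{i<j}\ln\frac{(t_i')^2}{t_i}\\
&\ge200j^2-(2j^2+20)\ln2\ge184 .
\end{align*}
Also $t_i'\le\max\{t_i,2^{1-j}\}$. By (\ref{cen}), for $x\in Y'$,
\[
\phi'_x-\phi_x\le9j4^{1-j}+48\cdot2^{1-j}\le114\cdot2^{-j}.
\]
Now (\ref{opt}) gives $n^{-2}\exp(70n2^{-j})\le2$, which is false for large $n$.

\emph{Step 4: either $p>\frac12$, or $\mu$ has an atom of mass at least $0.1$.}
Suppose neither holds. Draw $x,x'$ independently from $\mu$, and write
\begin{align*}
A_x^H(x-x')={}&(A_x-B)^H(x-m)\\
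&+B^H(x-m)-A_x^H(x'-m).
\end{align*}
By (\ref{lin}), with probability at least $0.6$ we have $x\in Y_0$, $x\ne x'$, and each of the last two terms has norm at most $\frac18$. In that event $\|(A_x-B)^H(x-m)\|\ge\frac14$, and hence
\begin{equation}\label{gap}
\|g_x\|\ge2^{-k}/(4R)\ge n^{-11/20}.
\end{equation}
Take a $1/n$-net of the unit sphere of $\C^j$. It yields a unit vector $w$ and a set $Y_1\subseteq Y_0$ with $\mu(Y_1)\ge\frac12(3n)^{-2k}$, on which (\ref{gap}) holds and $g_x/\|g_x\|$ is within $1/n$ of $w$.

Put $\eta=n^{-3/4}$, draw $\xi\sim\CN(0,\frac\eta nI_n)$, and set
\begin{gather*}
p'=(1+\eta)p,\qquad m'=m+\xi/\sqrt p,\\
T'=T(I+\eta ww^H)^{1/2}.
\end{gather*}
By Step 3 and $p\le\frac12$, this is a state. Because $\alpha_j+2^{-j}=1$,
\begin{equation}\label{gain}
\Psi'-\Psi=\eta+\tau\eta/10+O(\eta^2).
\end{equation}

Fix $x\in Y_1$ and omit the subscript. In the rest of this step, the implied constants are absolute and do not depend on $\eps_0$. Put $v=Ug/\|g\|$ and $z=u+v$. Then
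\[
\|z\|^2=\|u\|^2+\|v\|^2+2\|g\|,\quad \|Uw\|^2=\|v\|^2+O(1/n),
\]
and
\begin{align*}
\phi'\le{}&(1+\eta)\|u-\xi\|^2+\|U\|_F^2+\eta\|Uw\|^2\\
&+2(1-\eps')(1+\eta)\|g-U^H\xi\| .
\end{align*}
Here $(1-\eps')(1+\eta)=1-\eps+\eta+O(\eps\eta)$.

Let $\tilde\E$ denote expectation under the shifted law $\xi\sim\CN(\eta z,\frac\eta nI_n)$. Its relative entropy to the original law is $n\eta\|z\|^2$ nats. We have
\begin{align*}
\tilde\E\|u-\xi\|^2&=\|u\|^2-2\eta\,\Re(u^Hz)+\eta+O(\eta^2),\\
\tilde\E\|g-U^H\xi\|&\le\|g\|-\eta\,\Re(v^Hz)+O(\eta^2/\|g\|).
\end{align*}
The second line uses $\sqrt{a^2+b}\le a+b/(2a)$ and $\tilde\E\|U^H\xi\|^2=O(\eta^2+\eta/n)=O(\eta^2)$. By (\ref{gap}), $\eta/\|g\|\le n^{-1/5}$. Adding the terms gives
\[
\tilde\E\phi'-\phi\le\eta(1-\|z\|^2)+O\bigl(\eta(\eps+n^{-1/5})\bigr).
\]
A change of measure and Jensen's inequality now give
\begin{align*}
\ln\E_\xi\,e^{n(\phi-\phi')}&\ge n\tilde\E(\phi-\phi')-n\eta\|z\|^2\\
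&\ge-n\eta\bigl(1+O(\eps+n^{-1/5})\bigr).
\end{align*}
Average (\ref{opt}) over $\xi$ and use (\ref{gain}). For an absolute $C_1\ge1$,
\[
2\ge\mu(Y_1)\exp\Bigl(n\eta\bigl(\tfrac{\tau}{10}-C_1\eps_0\tau-C_1n^{-1/5}\bigr)\Bigr).
\]
Fix $\eps_0=1/(40C_1)$. For large $n$ the exponent is at least $n\eta\tau/20\ge n^{3/20}/20$. This contradicts $\mu(Y_1)\ge\frac12(3n)^{-2k}$.

\emph{Step 5: conclusion.}
If $\mu$ has an atom of mass at least $0.1$, then $\sum_xe^{-n\phi_x}\le10$. If $p>\frac12$, then $Y_0$ lies in a ball of radius 12, so $\sum_xe^{-n\phi_x}\le|Y_0|/0.9\le25^{2n}/0.9$. Since $\Psi\le9$, in both cases $Z\le e^{O(n)}$.
\end{proof}

We can now prove the main result. Its assumption on $h$ is equivalent to that of \cite[Theorem 1]{li}.

\begin{theo}\label{main}
Fix $P>0$, a fading law with $\Pr(h=0)=0$, and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. There are $C$ and $n_1$, depending only on these data, such that the following hold for all $n\ge n_1$ and $1\le k\le n$, with $\alpha_k=1-2^{-k}$.

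For continuous inputs,
\begin{equation}\label{cont}
\bigl|\log M_k^*-\alpha_k\,n\log n\bigr|\le Cn .
\end{equation}
For $q$-QAM inputs with $q\le n^{\alpha_k}$, and $\Lambda=\sqrt{nq^{1/\alpha_k}}$,
\begin{equation}\label{qam}
\frac\Lambda C\le n\log q-\log M_{k,q}^*\le C\Lambda\log\frac{2n}\Lambda .
\end{equation}
The codes for (\ref{cont}) can be chosen with $\|c_i\|^2=nP$ for all $i$. The upper bounds on code size remain true if the decisions, but not the correlators, may depend on $h$.
\end{theo}

\begin{proof}
Implied constants depend only on the fixed data. Since $1/\alpha_k\le1+2^{1-k}$,
\begin{equation}\label{sat}
\sqrt{nq}\le\Lambda\le2\sqrt{nq}\qquad\text{if }2^k\ge\log q .
\end{equation}

\emph{Achievability for QAM.}
If $k$ exceeds the least $k_0$ with $2^{k_0}\ge\log q$, use only $k_0$ correlators. By (\ref{sat}), this at most doubles $\Lambda$. So we may assume $2^k\le2\log q$ and $\Lambda\le2n$, and it suffices to bound the loss by $O(\Lambda\log(4n/\Lambda))$.

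Choose $\uh>0$ with $\Pr(|h|^2<\uh)\le\lambda_2/2$. Set
\begin{gather*}
\theta=\frac2{\sqrt{\min\{\lambda_1,\lambda_2\}}},\qquad
\kappa=\max\Bigl\{1,\frac{128\theta^2}{\uh P}\Bigr\},\\
d_i=\frac{8^i\kappa}\Lambda\Bigl(\frac\Lambda{\sqrt n}\Bigr)^{2^{i-k}},\qquad
\rho_i=\min\Bigl\{\frac14,\frac{nd_i^2}{4^i\kappa}\Bigr\}
\end{gather*}
for $1\le i\le k$. Then $d_1\ge1/n$ and $d_{i+1}\ge8d_i$. Moreover,
\begin{equation}\label{par}
nqd_1=8\kappa\Lambda,\quad
\frac{d_{i+1}}{d_i^2}=\frac{8^{1-i}\Lambda}\kappa,\quad
d_k=\frac{8^k\kappa}{\sqrt n},
\end{equation}
so $d_k\le\frac18$ for large $n$.

We first fix the energy. The energy of a uniformly random QAM sequence and its mean $nP$ are both multiples of $s^2/4$. By Markov's inequality, the energy is at most $nP$ with probability at least $1/(nq)$. By Hoeffding's inequality, it is below $nP/2$ with probability at most $e^{-n/18}$. At most $nq\le n^2$ values lie in between. So at least $q^n/(2n^4)$ sequences share one energy $Q\in[nP/2,nP]$. Write them as $\sqrt Q\,x$.

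Next we enforce $D\ge d_1$. If $D(x,x')<d_1$, then $x'$ is within $\sqrt{2d_1}$ of a phase rotation of $x$. Taking $n$ equally spaced phases, all such $x'$ lie in $n$ balls of radius $2\sqrt{d_1}$. Two sequences belonging to one ball differ by $sz$, where $z\in\mathbb Z^{2n}$ and
\[
\|z\|^2\le16Qd_1/s^2\le3nqd_1=24\kappa\Lambda .
\]
With $\beta=\Lambda/(4n)\le\frac12$, the number of such $z$ is at most
\[
\beta^{-24\kappa\Lambda}\Bigl(\sum_{t\in\mathbb Z}\beta^{t^2}\Bigr)^{2n}\le\beta^{-24\kappa\Lambda}(1+3\beta)^{2n}.
\]
Greedy selection therefore gives a set $X$ with pairwise $D\ge d_1$ and $\log|X|\ge n\log q-O(\Lambda\log(4n/\Lambda))$.

Apply Lemma \ref{thin} successively with $(d_i,d_{i+1},\rho_i)$, $1\le i<k$, obtaining vectors $f_{x,i}$. By (\ref{par}), $\ln|X|$ drops by at most
\[
\sum_{i<k}\Bigl(\frac{4nd_{i+1}}{\rho_i}+\ln\frac e{d_i}\Bigr)\le32\Lambda+32nd_k+k\ln(en).
\]
This is $O(\Lambda)$, because $8^k\le8(\log q)^3=O(\sqrt q)$.

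The receiver of a surviving codeword $\sqrt Q\,x$ accepts when
\begin{equation}\label{dec}
mse\le n-1+\theta\sqrt n,\qquad |f_{x,i}^Hy|\le2^i\theta\quad(i<k).
\end{equation}
It uses $k$ correlators. By (\ref{mse}) and Chebyshev's inequality, its type-I error rate is at most $\theta^{-2}(1+\sum_i4^{-i})\le\lambda_1$.

Now let another codeword $\sqrt Q\,x'$ be sent, and let $|h|^2\ge\uh$. If $D(x,x')\ge d_k$, then $\nu\ge2\theta\sqrt n$. The first test then passes with probability at most $4(n+2\nu)/\nu^2\le2\theta^{-2}$ for large $n$. Otherwise $d_i\le D(x,x')\le d_{i+1}$ for some $i<k$. The mean of $f_{x,i}^Hy$ then has modulus at least
\[
\sqrt{\uh Q}\,d_i/(4\sqrt{\rho_i})\ge2^{i+1}\theta ,
\]
so that test passes with probability at most $\theta^{-2}$. The type-II error rate is thus at most $\lambda_2/2+2\theta^{-2}\le\lambda_2$.

\emph{Achievability for continuous inputs.}
Take the largest power of four $q\le n^{\alpha_k}$. The code above has $\log M\ge\alpha_kn\log n-O(n)$. The error analysis used only $Q\ge nP/2$, so the codewords may be rescaled to energy $nP$.

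\emph{Converse for continuous inputs.}
Take the separated set of Lemma \ref{red} and scale it by $1/\delta$. Cover it by $(1+2\sqrt P/\delta)^{2n}$ balls of radius $\sqrt n$, and apply Lemma \ref{geo} to each. This proves (\ref{cont}) for $k\le n/2$. For larger $k$ it gives $\log M\le n\log n+O(n)$, which suffices because $2^{-k}n\log n=O(1)$.

\emph{Converse for QAM with arbitrary receivers.}
Write $M=q^n2^{-r}$. We first show that $r$ is at least a constant times $\sqrt{nq}$, by the second-moment method for Gaussian mixtures \cite{is}.

Pair consecutive levels in each of the $2n$ real coordinates. This splits the QAM sequences into binary cubes of side $s$, one of which contains a set $X$ of at least $2^{2n-r}$ codewords. Let $\omega=b\sqrt{q/n}$, with $b\in(0,1)$ a small constant, and suppose $r\le\omega n/2$.

Let $S$ contain each real coordinate independently with probability $\omega$. With probability tending to one, $|S|\ge\omega n$. In that case at most $2^{2n-|S|}\le2^{-\omega n/2}|X|$ points of $X$ are determined within $X$ by their coordinates outside $S$. So for some $c\in X$, with probability at least $\frac12$, there is another codeword $c(S)\in X$ that agrees with $c$ outside $S$.

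Condition $S$ on this event. Given $h$, compare the resulting mixture of the output laws of $c(S)$ with the output law of $c$. For two independent copies $S,S'$, the $\chi^2$-divergence equals
\[
\E\exp\bigl(2|h|^2\,\Re[(c(S)-c)^H(c(S')-c)]\bigr)-1 .
\]
The real part is at most $s^2|S\cap S'|$. After this replacement, removing the conditioning costs a factor of at most 4. For $|h|^2\le\oh$, the divergence is therefore at most
\[
4\Bigl(\exp\bigl(2n\omega^2(e^{2\oh s^2}-1)\bigr)-1\Bigr)=O(b^2),
\]
since $s^2\le8P/q$. For small $b$, the total variation distance averaged over $h$ is below $\gamma$. But the receiver of $c$ distinguishes $c$ from this mixture with advantage at least $\gamma$. Hence
\begin{equation}\label{base}
r>\tfrac b2\sqrt{nq}.
\end{equation}

\emph{Converse for QAM with few correlators.}
Take $\delta$ from Lemma \ref{red} and $C_0$ from Lemma \ref{geo}. Choose $b_1\in(0,1)$ so small that
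\[
b_1\le\delta^2/(48P),\qquad b_2:=24Pb_1^2/\delta^2\le2^{-2C_0-4}.
\]
If $2^k\ge\log q$ or $b_2q^{1/\alpha_k}<1$, then $\Lambda=O(\sqrt{nq})$ and (\ref{base}) suffices. Assume neither holds. We restrict the code to a random set of about $b_1\Lambda$ symbols, on which the correlators have small norm.

Let $X$ be the $(k,\delta)$-separated subset of Lemma \ref{red}. Let $S$ now contain each of the $n$ symbol positions independently with probability $\omega=b_1\Lambda/n\le b_1$. For $x\in X$, let $a_1^H,\dots,a_n^H$ be the rows of $A_x$, so that $\sum_t\|a_t\|^2\le k$. Call $t$ \emph{heavy} if $\|a_t\|^2>\omega/k$, and \emph{light} otherwise.

The expected number of heavy positions in $S$ is at most $k^2$. The matrix $W=\sum_{t\in S,\ t\text{ light}}a_ta_t^H$ satisfies $\|\E W\|\le\omega$ and
\[
\E\|W-\E W\|_F^2\le\omega\sum_{t\text{ light}}\|a_t\|^4\le\omega^2 .
\]
So for large $n$, with probability at least $\frac12$, the following all hold: $S$ has at most $9k^2$ heavy positions, $\|W\|\le4\omega$, and $\ell=|S|$ lies in $[\omega n/2,2\omega n]$.

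Fix an $S$ for which they hold for at least half of the points of $X$. Sort those points by their symbols outside $S$, their set of heavy positions in $S$, and their symbols at those positions. Some class $Y$ satisfies
\begin{equation}\label{low}
\log|Y|\ge\ell\log q-r-O(k^2\log n).
\end{equation}
Points of $Y$ differ only at light positions in $S$. Their restrictions to $S$ are thus $(k,\delta/(2\sqrt\omega))$-separated, and have squared norm at most $6P\omega n$. After scaling, they form a $(k,1)$-separated subset of a ball in $\C^\ell$ of squared radius
\[
R^2=24P\omega^2n/\delta^2=b_2q^{1/\alpha_k}.
\]
Our choices give $1\le R^2\le\omega n/2\le\ell$, and $\ell\ge n_0$ for large $n$. Since $\alpha_k\ge\frac12$, Lemma \ref{geo} yields
\[
\log|Y|\le\ell(\log q+\alpha_k\log b_2+C_0)\le\ell(\log q-2).
\]
Together with (\ref{low}), this gives $r\ge b_1\Lambda-O(k^2\log n)$. As $2^k<\log n$ and $\Lambda\ge\sqrt n$, we get $r\ge b_1\Lambda/2$ for large $n$.

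Each converse argument compares output laws conditionally on $h$, so it also covers decisions that depend on $h$.
\end{proof}

\begin{re}
Both metrics of \cite{li}, $mse$ and two-look, use one correlator. By (\ref{cont}), no codebook lets them exceed the coefficient $\frac12$. The unrestricted optimum is $n\log n+O(n)$, with or without CSI. It is attained up to $O(n)$ if and only if $k\ge\log\log n-O(1)$. Taking $h=1$ and identifying $\mathbb R^{2n}$ with $\C^n$ also shows that the $L$-layer rate of \cite{col} is optimal for $L$ fixed projections.
\end{re}

\begin{re}
For QPSK, (\ref{qam}) places $2n-\log M^*$ between constant multiples of $\sqrt n$ and $\sqrt n\log n$. For $q=n^{\beta+o(1)}$ with $k$ and $0\le\beta<\alpha_k$ fixed, it gives
\[
\log M_{k,q}^*=n\log q-n^{(1+\beta/\alpha_k)/2+o(1)} .
\]
So for $\beta>0$ the number of correlators affects the second-order term even where it does not affect the first. At $\beta=\frac14$, the exponent of the loss is $\frac34$ with one correlator and $\frac23$ with two. Without restriction, (\ref{qam}) gives $\frac58$.
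\end{re}

\subsection{Finite Blocklength Analysis}
Lemma \ref{thin} holds at every blocklength and gives a computable bound. Let $F_{l,\nu}$ be the distribution function of $\chi^2(l,\nu)$.

\begin{theo}
Let $n\ge2$, $1\le k\le n$ and $0<d_1\le\dots\le d_k\le\frac18$. Let $0<\rho_i\le\frac14$ for $i<k$, and $\theta_i>0$ for $i\le k$. For any fading law there is a blind equal-power code with continuous inputs and $k$ correlators, whose size and error rates satisfy
\begin{align*}
M&\ge d_1^{-(n-1)}\prod_{i<k}\frac{d_i}e\,e^{-4nd_{i+1}/\rho_i},\\
\lambda_1&\le1-F_{2n-2,0}(2\theta_k)+\sum_{i<k}e^{-\theta_i},\\
\lambda_2&\le\max_{1\le i\le k}\E_h\,F_{l_i,\,nP|h|^2\nu_i}(2\theta_i).
\end{align*}
Here $(l_k,\nu_k)=(2n-2,2d_k)$, and $(l_i,\nu_i)=(2,d_i^2/(8\rho_i))$ for $i<k$.
\end{theo}

\begin{proof}
A cap $\{z:D(x,z)<d_1\}$ has measure $d_1^{n-1}$. So a maximal set of unit vectors with pairwise $D\ge d_1$ has at least $d_1^{-(n-1)}$ elements. Apply Lemma \ref{thin} with $(d_i,d_{i+1},\rho_i)$ for each $i<k$, and scale by $\sqrt{nP}$. Accept when $mse\le\theta_k$ and $|f_{x,i}^Hy|^2\le\theta_i$ for all $i<k$.

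The union bound gives the type-I estimate. For a pair of distinct codewords, use (\ref{mse}) if $D\ge d_k$, and the $i$th correlator if $d_i\le D\le d_{i+1}$. The type-II estimate follows because $F_{l,\nu}$ decreases in $\nu$.
\end{proof}

\section{Conclusion}
For fixed error rates and block fading with an almost surely nonzero gain, we determined the optimal logarithmic size of blind identification codes with $k$ fixed correlators to within $O(n)$. For $q$-QAM with $q\le n^{\alpha_k}$, we determined the loss from $n\log q$ to within a factor $O(\log(2n/\Lambda))$. We have not removed this factor, nor found the constant in the $O(n)$ term. The bounds that depend on $k$ do not cover correlators chosen at random, from CSI, or from earlier observations.

\end{document}
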